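# Off-policy Learning for Multiple Loggers with a Fraction of the Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs from several policies are most useful when the policies cover together what none of them covers alone. The balanced estimator exploits such coverage, but it needs the propensities of all $J$ loggers on every record, whereas a standard log holds only one. We study off-policy learning when each of $n$ records can be scored by at most a fraction $\theta$ of the other loggers. For fixed $\theta\in(0,1)$ and $J\ge\log^3 n$, we determine the minimax regret up to logarithmic factors under an arbitrary tail bound on the importance weight. A single algorithm attains it without knowing the tail or estimating a divergence. For bounded weights, half of the propensities are necessary and sufficient for the $n^{-1/2}$ rate of balanced learning, and below one half the rate is $n^{-\theta/(2-2\theta)}$. Under a bounded second-order Rényi divergence, the rate improves until $\theta=2/5$ and then stays at $n^{-1/3}$ for every $\theta<1$. The lower bounds hold for all methods, including those that choose adaptively which loggers to run.

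## 1 Introduction

An interactive system that runs many experiments accumulates feedback from many policies. Off-policy learning tries to turn these logs into a better policy without further interaction. A good new policy may resemble one logger on some inputs and another logger elsewhere, so it may be covered only by the pooled data.

He et al. [6] analyzed this problem for two estimators of Agarwal et al. [1]. The weighted inverse propensity score (IPS) estimator uses only the propensity stored in each record, but its bound is useful only if some individual logger covers the new policy. The balanced estimator needs coverage only by the average logger $h_{avg}$, but it requires every logger's propensity on every record. He et al. control both through the Rényi divergence $d_2$, and they leave open the search for other measures of the difference between policies.

If all inputs and models are archived, missing propensities can be recomputed. If scoring must take place while a request is served, the number of models that can be run per request is limited. How many propensities does a record then need, and which measure of coverage determines what can be learned?

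In this paper, we answer both questions. Suppose that each record can be scored by a fraction $\theta$ of the other loggers. Let $\mathcal H$ be the policy class, and let $w_h=h/h_{avg}$ be the importance weight of a comparator $h\in\mathcal H$. We show that, for $J\ge \log^3n$ and up to logarithmic factors, the optimal regret is

$$
\inf_{T\ge1}\left\{\mathbb E_h\Big[\min\Big(1,\frac{w_h}{T}\Big)^{\beta(\theta)}\Big]+\sqrt{\frac{T\log|\mathcal H|}{n}}\right\},
\qquad
\beta(\theta)=\begin{cases}\dfrac{\theta}{2(1-2\theta)},&\theta<\frac12,\\[2mm] \infty,&\theta\ge\frac12.\end{cases}
\tag{1}
$$

The expectation is a truncated Rényi moment of order $1+\beta(\theta)$, so the scoring budget selects the order of the divergence. Order two corresponds to $\theta=2/5$, and order infinity to $\theta\ge1/2$. With $N=n/(C\log|\mathcal H|)$, the two divergences used in [6] give the following rates. The last column is the usual guarantee with all propensities.

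| Coverage | $0<\theta<\frac25$ | $\frac25\le\theta<\frac12$ | $\frac12\le\theta<1$ | $\theta=1$ |
|---|---|---|---|---|
| $d_\infty\le C$ | $N^{-\theta/(2-2\theta)}$ | $N^{-\theta/(2-2\theta)}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $d_2\le C$ | $N^{-\theta/(2-2\theta)}$ | $N^{-1/3}$ | $N^{-1/3}$ | $N^{-1/2}$ |

Our contributions are the following.

- We construct an explicit estimator from a random subset of the propensities. Its bias is always conservative, and its variance bound does not depend on $J$.
- We derive a learning algorithm that attains (1) against all comparators simultaneously.
- We prove a matching lower bound for every tail bound on $w_h$ and every adaptive scoring rule.
- We show that when $J$ is fixed, one missing propensity per record already rules out uniformly consistent learning.

Section 2 gives the setting and related work. Sections 3 and 4 present the estimator and the algorithm. Section 5 proves optimality, and Section 6 treats Rényi coverage and other budgets.

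## 2 Preliminaries

### 2.1 Problem Setting

We follow the notation of [6], with the loss scaled to $\delta:\mathcal X\times\mathcal Y\to[0,1]$. The spaces are finite and of arbitrary size. For a policy $h$, let $\mathbb E_h$ and $\mathbb P_h$ refer to $x\sim P$ and $y\sim h(\cdot|x)$. The risk of $h$ is $R(h)=\mathbb E_h[\delta(x,y)]$.

There are $J\ge2$ fixed loggers $h_1,\dots,h_J$, which may be deterministic. Logger $j$ produces $n_j\ge1$ records $(x_i^j,y_i^j,\delta_i^j)$, where $x_i^j\sim P$, $y_i^j\sim h_j(\cdot|x_i^j)$ and $\delta_i^j=\delta(x_i^j,y_i^j)$. All $n=\sum_j n_j$ records are independent. We write

$$
h_{avg}=\sum_{j}\frac{n_j}{n}h_j,\qquad w_h(x,y)=\frac{h(y|x)}{h_{avg}(y|x)},\qquad d_\alpha(h\|h_{avg})=\big(\mathbb E_h w_h^{\alpha-1}\big)^{1/(\alpha-1)} .
$$

The weight $w_h$ may be infinite, and $d_\infty$ is its essential supremum under $\mathbb P_h$.

**Weighted and Balanced IPS Estimators**

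$$
\hat R_\lambda(h)=\sum_{j}\lambda_j\sum_i\frac{h(y_i^j|x_i^j)}{h_j(y_i^j|x_i^j)}\delta_i^j,\qquad
\hat R_{bal}(h)=\frac1n\sum_{j,i}w_h(x_i^j,y_i^j)\,\delta_i^j .
$$

These use one and $J$ propensities per record, respectively. We consider the range between them.

**Scoring Budget**

A *$k$-method* receives the logs and a class $\mathcal H$. For each record, it sees the distribution $h_l(\cdot|x)$ at the logged input for the record's own logger and for at most $k-1$ others. It may choose these loggers at random, and on the basis of all the logs and all earlier answers. It has no other access to the loggers. It returns a policy $\hat h$, which need not belong to $\mathcal H$. We set

$$\theta=\frac{k-1}{J-1}.$$

The limit applies to each record. A limit on the total number of evaluations is a different problem, since one could then score a fraction of the records completely.

With $\beta(\theta)$ as in (1), define the *coverage deficit*

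$$\Delta_\theta(h;T)=\mathbb E_h\big[\min(1,w_h/T)^{\beta(\theta)}\big].$$

For $\theta\ge1/2$, this means $\mathbb P_h(w_h\ge T)$.

### 2.2 Related Work

The balanced estimator comes from multiple importance sampling [18]. Kallus et al. [8] found the efficiency bound for multi-logger evaluation, and Huh and Seo [7] optimized the variance over a general class of IPS weights. These results need the loggers to be known or consistently estimated. Partial and stochastic mixtures [4, 19] save evaluations by balancing within a subset of the proposals, but their unbiasedness requires each subset to cover the target. Lee and Weidner [10] bound treatment effects by polynomials in an unknown propensity, estimated from a few observations with the same covariate.

Minimizing an upper confidence bound on the risk is the counterfactual risk minimization principle [17]. The use of a one-sided estimator to compete with any well-covered policy appears in [5, 16] for fully known propensities.

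The closest mathematical work concerns lossy population recovery [3, 11], where a distribution of binary strings is estimated from strings with erased coordinates. The transition at one half and the exponent $\theta/(2-2\theta)$ for that problem are due to Polyanskiy, Suresh and Wu [13], with related independent results by De, O'Donnell and Servedio [2]. The same transition occurs in counting distinct elements [14]. Our lower bound uses the analytic method of [13], together with the device of Robins and Ritov [15] of randomizing over inputs that never repeat. Our estimator borrows random truncation from [12], and the assignment of a point to just one of the sets covering it from [9].

Those results do not give (1). Propensities are real numbers on many scales, and they also determine which records are observed. Moreover, learning requires a bias that remains one-sided for uncovered policies. Section 3 handles these issues together through an energy identity. To our knowledge, the characterization (1), the estimator attaining it, and the threshold $2/5$ are new.

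## 3 Generalization Error Analysis

In this section, each record is scored by each other logger $l$ independently with probability $q\in(0,1/2)$. Let $\xi_l\in\{0,1\}$ indicate this event.

Fix a policy $h$. Records with $h(y|x)=0$ receive weight zero. At any other pair $(x,y)$, put

$$u_l=\frac{n_l\,h_l(y|x)}{n\,h(y|x)},\qquad\text{so that}\qquad \sum_l u_l=\frac1{w_h}.$$

Suppose that a record of logger $j$ at this pair receives a random weight $\omega_j$. Write $\omega_i^j$ for the weight of the $i$-th record of logger $j$. Then, for every function $\varphi$,

$$
\mathbb E\Big[\frac1n\sum_{j,i}\omega_i^j\,\varphi(x_i^j,y_i^j)\Big]=\mathbb E_h\Big[\varphi\sum_j u_j\,\mathbb E\omega_j\Big].\tag{2}
$$

We therefore want $\sum_ju_j\mathbb E\omega_j$ to be slightly below one and $\sum_ju_j\mathbb E\omega_j^2$ to be small.

The idea is to give logger $l$ an exponential clock of rate $u_l$, and to credit the pair to the last clock that rings before a cutoff. The product of $1-\xi_l/q$ over the clocks ringing between $j$ and the cutoff is unbiased for the indicator that $j$ is last. Its variance can be exponential in $J$, so we replace its factors by truncated operators.

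Fix $T\ge1$, and set $\kappa=1/q-2$, $\beta=\beta(q)=1/(2\kappa)$, $\bar T=(1+\beta)T$ and $b_n=1+2\log n$. For $t\in[0,\infty]$, define

$$
G(t)=\max\Big\{\frac1n,\ \min\Big(1,\frac t{\bar T}\Big)^{\beta}\Big\},\qquad b(t)=1+2\log\frac1{G(t)} .
$$

The function $b$ is nonincreasing, with values in $[1,b_n]$. For functions on $[0,\infty)$, define

$$
(K_tf)(a)=\mathbf 1\{a\le b(t)\}\int_0^a e^{a'-a}f(a')\,da',\qquad f_0=\mathbf 1_{[0,1]} .
$$

For each record, independently draw exponential clocks $t_l$ with rates $u_l$, where $t_l=\infty$ if $u_l=0$. Also draw an independent cutoff $\tau\in[0,\bar T]$ with distribution function $G$. Put

$$
\psi_j(t)=\mathbf 1\{t\le\tau\}\int_0^\infty\Big(K_t\prod_{l\ne j:\ t<t_l\le\tau}\Big(\mathrm{Id}-\frac{\xi_l}{q}K_{t_l}\Big)f_0\Big)(a)\,da,
\qquad
\omega_j=\int_0^{\bar T} e^{-u_jt}\psi_j(t)\,dt .\tag{3}
$$

In the product, factors with larger $t_l$ act first. A factor with $\xi_l=0$ is the identity, so $\omega_j$ depends only on observed propensities.

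**Partially Balanced Estimator**

$$\hat R_T(h)=1-\frac1n\sum_{j,i}\omega_i^j\,(1-\delta_i^j).$$

The analysis rests on the following energy identity, where $\|f\|_\lambda^2=\int_0^\infty e^{-\lambda a}f(a)^2\,da$.

**Lemma 3.1.** *Let $b=b(t)$, let $f$ be bounded and vanish outside $[0,b]$, and let $g=K_tf$. For all $s>0$ and $\lambda\in\mathbb R$,*

$$
\|f\|_\lambda^2-\|f-g/s\|_\lambda^2=\frac1s\Big[e^{-\lambda b}g(b)^2+\Big(\lambda+2-\frac1s\Big)\|g\|_\lambda^2\Big].
$$

*Proof.* We have $g(0)=0$ and $f=g'+g$ almost everywhere on $[0,b]$. Hence, on this interval,

$$f^2-(f-g/s)^2=\tfrac1s\big[(g^2)'+(2-\tfrac1s)g^2\big].$$

Multiply by $e^{-\lambda a}$ and integrate by parts. $\square$

We apply the identity once for the bias and once for the variance. Let

$$V_T=e^{1+\kappa}(1+\kappa)(1+\beta)\,b_n^3\,T .$$

**Lemma 3.2.** *At every pair with $h(y|x)>0$:*

*(a)* $\ 0\le1-\sum_ju_j\mathbb E\omega_j\le\dfrac2n+2\min(1,w_h/T)^\beta$;

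*(b)* $\ \sum_ju_j\mathbb E\omega_j^2\le V_T$, *and* $|\omega_j|\le V_T$ *for all $j$.*

*Proof.* We may define all the $\psi_j$ from one independent family $\tau,(t_l,\xi_l)_{l\in[J]}$. The function $\psi_j$ does not involve $t_j$ or $\xi_j$, so

$$u_j\mathbb E\omega_j=\mathbb E\psi_j(t_j).$$

The finite clocks are almost surely positive and distinct. Since $b$ is nonincreasing, the support condition of Lemma 3.1 holds whenever operators are applied to $f_0$ in decreasing order of time.

(a) List the clocks that are at most $\tau$ as $t_{(1)}>\dots>t_{(m)}$, and let $f_i=(\mathrm{Id}-K_{t_{(i)}})f_{i-1}$. Averaging (3) over $\xi$ replaces each $\xi_l/q$ by one. The logger with clock $t_{(i)}$ thus contributes $\int(f_{i-1}-f_i)$. The contributions telescope, and

$$1-\sum_ju_j\mathbb E\omega_j=\mathbb EQ,\qquad Q=\int f_m .$$

Let $t_*=\min_lt_l$. If $\tau<t_*$, then $m=0$ and $Q=1$. Otherwise $t_{(m)}=t_*$. With $b=b(t_*)$ and $g=K_{t_*}f_{m-1}$, we have $f_m=g'$ on $[0,b]$, and so $Q=g(b)$. Lemma 3.1 with $s=1$ and $\lambda=-1$ shows that $\|f_i\|_{-1}$ is nonincreasing in $i$ and that

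$$e^{b}Q^2\le\|f_{m-1}\|_{-1}^2\le\|f_0\|_{-1}^2\le e .$$

By the definition of $b$, this says $|Q|\le G(t_*)$.

Given the clocks, the event $\tau<t_*$ has probability $G(t_*)$. Therefore

$$0\le\mathbb E[Q\mid t_1,\dots,t_J]\le2G(t_*).$$

Finally, $t_*$ is exponential with mean $w_h$. Comparison with the moment of order $\lceil\beta\rceil$ gives $\mathbb Et_*^\beta\le((1+\beta)w_h)^\beta$. Hence $\mathbb EG(t_*)\le1/n+\min(1,w_h/T)^\beta$.

(b) Let $\lambda=\kappa+1/b_n$ and $B(t)=\int_0^{b(t)}e^{\lambda a}da\ge1$. For $f$ supported in $[0,b(t)]$, the Cauchy–Schwarz inequality and Lemma 3.1 with $s=q$ give

$$
\frac{(\int K_tf)^2}{B(t)}\le\|K_tf\|_\lambda^2\le q\,b_n\Big(\|f\|_\lambda^2-\|f-K_tf/q\|_\lambda^2\Big).\tag{4}
$$

Apply (4) successively at the clocks with $\xi_l=1$ and $t_l\le\tau$, in decreasing order. The right-hand sides telescope and $\|f_0\|_\lambda\le1$, so

$$\sum_j\xi_j\frac{\psi_j(t_j)^2}{B(t_j)}\le q\,b_n.\tag{5}$$

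For $0<t\le\bar T$, we have

$$B(t)\le b_ne^{1+\kappa}G(t)^{-2\kappa}=b_ne^{1+\kappa}\min(n^{2\kappa},\bar T/t).$$

It follows that

$$Z:=\int_0^{\bar T}B(t)\,dt\le b_ne^{1+\kappa}\,\bar T\,(1+2\kappa\log n)\le V_T/b_n .$$

By Cauchy–Schwarz, $\omega_j^2\le Z\int e^{-u_jt}\psi_j(t)^2B(t)^{-1}dt$. Since $\xi_j$ is independent of $(\psi_j,t_j)$, inequality (5) yields

$$
\sum_ju_j\mathbb E\omega_j^2\le Z\sum_j\mathbb E\frac{\psi_j(t_j)^2}{B(t_j)}=\frac Zq\,\mathbb E\sum_j\xi_j\frac{\psi_j(t_j)^2}{B(t_j)}\le Zb_n\le V_T .
$$

Inequality (4) also shows that no factor of the product in (3) increases $\|\cdot\|_\lambda$, and therefore that $\psi_j(t)^2\le b_nB(t)$. Hence $|\psi_j(t)|\le b_nB(t)$ and $|\omega_j|\le b_nZ\le V_T$. $\square$

We can now state the generalization bound. It makes no coverage assumption.

**Theorem 3.3.** *Let $h$ be any policy, and let $T\ge1$ and $\iota>0$ satisfy $V_T\iota\le n$. With probability at least $1-2e^{-\iota}$,*

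$$
-3\sqrt{\frac{V_T\iota}{n}}\le\hat R_T(h)-R(h)\le2\Delta_q(h;T)+\frac2n+3\sqrt{\frac{V_T\iota}{n}} .
$$

*Proof.* By (2),

$$\mathbb E\hat R_T(h)-R(h)=\mathbb E_h\Big[(1-\delta)\Big(1-\sum_ju_j\mathbb E\omega_j\Big)\Big].$$

Lemma 3.2(a) places this quantity in $[0,\,2\Delta_q(h;T)+2/n]$.

The summands $\omega_i^j(1-\delta_i^j)$ are independent and bounded in absolute value by $V_T$. Their second moments sum to at most $nV_T$, by (2) applied to the squared weights. Bernstein's inequality gives, with the stated probability,

$$|\hat R_T(h)-\mathbb E\hat R_T(h)|\le\sqrt{\frac{2V_T\iota}{n}}+\frac{4V_T\iota}{3n}\le3\sqrt{\frac{V_T\iota}{n}}.\qquad\square$$

## 4 Learning Method

The left inequality of Theorem 3.3 bounds $R(h)$ by an observable quantity. A poorly covered policy is penalized by the estimator itself, so no divergence needs to be estimated.

**Algorithm 1: Partially Balanced Learning**

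*Input:* logs, a finite class $\mathcal H$, a rate $q<1/2$, and a confidence level $\eta\in(0,1)$.

1. Score each record by each other logger independently with probability $q$.
2. Set $\iota=\log(2b_n|\mathcal H|/\eta)$ and $\mathcal T=\{T\in\{1,2,4,\dots\}:V_T\iota\le n\}$.
3. Minimize $\hat R_T(h)+3\sqrt{V_T\iota/n}$ over $(h,T)\in\mathcal H\times\mathcal T$, and return the minimizing policy $\hat h$. If $\mathcal T$ is empty, return any policy.

The same scores serve every $h$ and $T$. If $\mathcal H$ consists of deterministic policies, a record can use the same weight for all policies that agree with it. Step 3 is then one weighted classification problem, with signed weights, for each $T$.

**Theorem 4.1.** *With probability at least $1-\eta$, for all $h\in\mathcal H$ and all $T\ge1$,*

$$R(\hat h)\le R(h)+2\Delta_q(h;T)+\frac2n+9\sqrt{\frac{V_T\iota}{n}} .$$

*Proof.* We have $|\mathcal T|\le1+\log_2n\le b_n$. By a union bound, Theorem 3.3 holds on all of $\mathcal H\times\mathcal T$ with probability at least $1-\eta$. On this event, for $h\in\mathcal H$ and $T\in\mathcal T$,

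$$R(\hat h)\le\hat R_T(h)+3\sqrt{V_T\iota/n}\le R(h)+2\Delta_q(h;T)+2/n+6\sqrt{V_T\iota/n}.$$

For general $T$, round up to a power of two. This does not increase $\Delta_q$ and at most doubles $V_T$. If the rounded value is outside $\mathcal T$, then $V_T\iota>n/2$ and the claim is trivial. $\square$

## 5 Minimax Regret

We now show that Algorithm 1 is optimal. From here on, $n_j=n/J$, and $d$ is an integer with $1\le d\le n$.

We describe coverage by an arbitrary random variable $W$ with values in $[16,\infty]$. A policy $h$ is *$W$-covered* if $\mathbb P_h(w_h>t)\le\mathbb P(W>t)$ for all $t$. Define

$$\mathfrak R_k(W)=\inf_{k\text{-methods}}\ \sup\ \big(\mathbb ER(\hat h)-R(h)\big).$$

The supremum runs over all spaces, input distributions, loggers and losses, all classes with $|\mathcal H|\le2^d$, and all $W$-covered $h\in\mathcal H$. We compare this quantity with

$$\mathcal E_\theta(W)=\inf_{T\ge1}\Big\{\mathbb E\min(1,W/T)^{\beta(\theta)}+\sqrt{Td/n}\Big\}.$$

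The restriction $W\ge16$ affects only constants. Every importance weight satisfies $\mathbb E_h[1/w_h]\le1$, and hence $\mathbb P_h(w_h\ge1/2)\ge1/2$. Replacing $T$ by $32T$ then gives $\mathcal E_\theta(\max(w_h,16))\le6\,\mathcal E_\theta(w_h)$.

In the hard instances, the loss of an output depends on how many loggers can produce it. Let $A$ be a random nonempty subset of $[J]$, uniform given its size, with $\mathbb P(|A|=m)=\nu_m\propto m^{-3}$ for $m\in[J]$. Then

$$\nu_m\ge\frac1{2m^3},\qquad\mathbb E|A|\le2 .$$

For a function $\chi:[J]\to[-1,1]$, we also write $\chi$ for the random variable $\chi(|A|)$. The information about $\chi$ in $k$ propensities is measured by

$$I(\chi)=J\,\mathbb E\Big[\mathbf 1\{1\in A\}\,\big(\mathbb E[\chi\mid A\cap[k]]\big)^2\Big].$$

A constant function has $I(\chi)\le2\chi^2$.

**Lemma 5.1.** *Let $1\le k<J$, $16\le t<\infty$ and $p=\mathbb P(W\ge t)>0$. If $\mathbb E\chi>0$ and*

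$$I(\chi)\le\frac{(1-k/J)\,t\,d}{4np^2},$$

*then $\mathfrak R_k(W)\ge p\,\mathbb E\chi/8$.*

*Proof.* We bound the average regret over a random problem of size $M$. All $o(1)$ terms refer to $M\to\infty$ and are uniform over methods.

*Construction.* Let $P$ be uniform on $[d]\times[M]$, and call the first coordinate of an input its block. Let $\mathcal Y=\{\bot\}\cup(\{\pm1\}\times[M])$. For $\sigma\in\{\pm1\}^d$, let $h^\sigma$ be uniform on $\{\sigma_s\}\times[M]$ at every input of block $s$. These $2^d$ policies form $\mathcal H$.

Let $U$ be independent of $A$, equal to $0$ with probability $p/2$, and otherwise uniform on $[J]$. Attach an independent copy of $(A,U)$ to each pair $(x,y)$ with $y\ne\bot$, and set

$$v_l=\frac{\mathbf 1\{l\in A\}}{t}+\frac{\mathbf 1\{U=l\}}{16},\qquad h_l(y|x)=\frac{Jv_l}{M}.$$

Call an input $x$ *good* if two conditions hold:

- $\sum_{y\ne\bot}h_l(y|x)\le1$ for every $l$;
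- for each sign, at most a fraction $p$ of the outputs of that sign have $U=0$.

The sum in the first condition has mean $2\,\mathbb E\sum_lv_l\le3/8$, and the fraction in the second has mean $p/2$. By the law of large numbers, an input is good with probability $1-o(1)$. We condition each input separately on being good, and give the remaining probability of each logger to $\bot$.

On the support of $h^\sigma$, the importance weight is $1/\sum_lv_l$. It is always at most $t$, and it is at most $16$ when $U\ne0$. Hence every $h^\sigma$ is $W$-covered.

Finally, draw $\sigma$ uniformly and put $\chi^\circ=\chi(|A|)\mathbf 1\{U=0\}$. Set $\delta(x,\bot)=1$. For $x$ in block $s$ and $y$ of sign $a$, draw $\delta(x,y)\in\{0,1\}$ independently with mean $(1-a\sigma_s\chi^\circ)/2$. The comparator is $h^\sigma$.

*Reduction to testing.* The logged inputs have total mass $o(1)$. Given $\sigma$, the variables at any other input are independent of what the method sees. At such an input, an output of sign $a$ has conditional mean loss $(1-a\sigma_s\gamma)/2$, where

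$$\gamma=\mathbb E[\chi^\circ\mid\text{good}]=p\,\mathbb E\chi/2+o(1).$$

Every output that does not have sign $\sigma_s$, including $\bot$, therefore costs at least $\gamma$ more than the comparator.

Drawing an output from $\hat h$ at a random input of block $s$ gives a test of $\sigma_s$. We will show that flipping one coordinate of $\sigma$ changes the law of the observations by at most $1/2+o(1)$ in total variation. Each test then errs with probability at least $1/4-o(1)$, and the average regret is at least $\gamma/4-o(1)$, as required.

*The observations.* The logged inputs are distinct with probability $1-o(1)$. We may thus treat the records as independent given $\sigma$, each with fresh hidden variables.

For a record with output $\bot$, reveal all copies of $(A,U)$ at its input. This part of the law does not depend on $\sigma$. For any other record, reveal the copies at all outputs except the logged one.

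On the event $y\ne\bot$, removing the conditioning on goodness changes the law by $o(1)$. Indeed, the densities differ by the factor $\mathbf 1_{\text{good}}/\mathbb P(\text{good})$, and $\sum_{y\ne\bot}h_j(y|x)\le J/4$ uniformly in $M$. We remove the conditioning and rescale the mass of $\bot$ accordingly. The method may be extended to non-good inputs in any way that respects its budget.

For a record of logger $j$, the copy $(A,U)$ at the logged output is now independent of the revealed copies. Its sub-probability law, summed over $y\ne\bot$, has density $2Jv_j$ with respect to the prior. Running logger $l$ reveals at most

$$o_l=(\mathbf 1\{l\in A\},\mathbf 1\{U=l\}).$$

Given $\sigma$, the record and $o_j$, the variables $(o_l)_{l\ne j}$ are exchangeable. Any adaptive scoring rule can therefore be simulated by reading $k-1$ of them in a fixed order. By symmetry, we may take $j=1$ and suppose that $o_1,\dots,o_k$ are observed.

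*Distance bound.* Let $\bar\chi=\mathbb E[\chi^\circ\mid o_1,\dots,o_k]$ under the prior. Reweighting by $v_1$ does not change $\bar\chi$, because $v_1$ is a function of $o_1$.

We use the squared Hellinger distance $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. Between Bernoulli laws with means $(1\pm\bar\chi)/2$, it equals $2(1-\sqrt{1-\bar\chi^2})\le2\bar\chi^2$. A record lies in the flipped block with probability $1/d$, so for one record

$$H^2\le\frac{4J}{d}\,\mathbb E[v_1\bar\chi^2].$$

If $U\in[k]$, then $\bar\chi=0$. The complementary event has probability $\pi\ge1-k/J$, and on it

$$v_1=\frac{\mathbf 1\{1\in A\}}t,\qquad\bar\chi=\frac p{2\pi}\,\mathbb E[\chi\mid A\cap[k]].$$

Consequently $H^2\le p^2I(\chi)/(\pi td)\le1/(4n)$. The squared Hellinger distance is subadditive over independent records, and total variation is at most $H$. This gives the bound $1/2$. $\square$

The next lemma supplies a function with a large mean and little information. It is proved in Appendix A. Fix $\theta_0\in(0,1/2)$, and let $c$ denote positive constants that depend only on $\theta_0$. We assume

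$$
\theta_0\le\theta\le1-\theta_0,\qquad \varepsilon:=\max\Big\{\frac1{\log n},\sqrt{\frac{512\log n}{J}}\Big\}\le\frac{\theta_0}2,\tag{6}
$$

and we put $\rho=\min\{1,\theta/(1-\theta)\}$.

**Lemma 5.2.** *Under (6), for every $\Lambda\in[0,\log n]$ there is a function $\chi:[J]\to[-1,1]$ with*

$$I(\chi)\le e^{-2\Lambda},\qquad\mathbb E\chi\ge\frac{e^{-\rho\Lambda}}{c\,n^{4\varepsilon}\log^8n}.$$

We are now ready for the main result.

**Theorem 5.3.** *Under (6), for every random variable $W\ge16$,*

$$\Gamma^{-1}\,\mathcal E_\theta(W)\le\mathfrak R_k(W)\le\Gamma\,\mathcal E_\theta(W),\qquad\Gamma=c\,n^{c\varepsilon}\log^9n .$$

*The upper bound is attained by one method that does not depend on $W$.*

If $J\ge\log^3n$, then the condition on $\varepsilon$ holds for large $n$, and $\Gamma=O(\log^9n)$. If only $J/\log n\to\infty$, then $\Gamma=n^{o(1)}$.

*Proof. Upper bound.* Run Algorithm 1 with $q=\min(\theta,1/2)-\varepsilon$ and $\eta=1/n$. If the coins select more than $k-1$ other loggers for some record, return an arbitrary policy instead. By Hoeffding's inequality, this happens with probability at most $ne^{-2(J-1)\varepsilon^2}\le1/n$.

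Here $4\varepsilon\le\kappa\le2/\theta_0$, so $\beta(q)\le\log n$ and $V_T\le cT\log^4n$. Also $\iota\le cd\log n$. To pass from $q$ to $\theta$, let

$$\zeta=\frac1{\beta(q)}-\frac1{\beta(\theta)}=\frac2q-\frac2{\min(\theta,1/2)}\le c\varepsilon .$$

Suppose that $z=\min(1,w/(n^\zeta T))^{\beta(q)}$ exceeds $1/n$. Then

$$w/T\ge n^\zeta z^{1/\beta(q)}=(nz)^\zeta z^{1/\beta(\theta)}\ge z^{1/\beta(\theta)}.$$

Thus $\Delta_q(h;n^\zeta T)\le\Delta_\theta(h;T)+1/n$, including when $\beta(\theta)=\infty$. Theorem 4.1, applied at $n^\zeta T$, gives for all $h\in\mathcal H$ and $T\ge1$

$$
\mathbb ER(\hat h)-R(h)\le2\Delta_\theta(h;T)+c\,n^{c\varepsilon}(\log n)^{5/2}\sqrt{Td/n}.\tag{7}
$$

For a $W$-covered policy, $\Delta_\theta(h;T)\le\mathbb E\min(1,W/T)^{\beta(\theta)}$. This proves the upper bound.

*Lower bound.* Write $p(t)=\mathbb P(W\ge t)$ and

$$S=\sup_{16\le t<\infty}\min\Big\{p(t),\ p(t)^{1-\rho}(td/n)^{\rho/2}\Big\}.$$

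For $t\ge16$ with $p(t)>0$, define $\Lambda$ by

$$e^{-\Lambda}=\min\Big\{1,\frac{\sqrt{(1-k/J)\,td/n}}{2p(t)}\Big\}.$$

Since $k<J\le n$, we have $\Lambda\le\log n$. Also $1-k/J\ge\theta_0/2$. Applying Lemmas 5.1 and 5.2 and taking the supremum over $t$, we obtain

$$\mathfrak R_k(W)\ge\frac{S}{c\,n^{4\varepsilon}\log^8n}.\tag{8}$$

It remains to show that $\mathcal E_\theta(W)\le S(3+\log n)$. If $S=1$, this follows by taking $T=1$. Otherwise, the term $t=16$ shows that $S\ge4\sqrt{d/n}$. Choose $T=4S^2n/d\ge64$, so that $\sqrt{Td/n}=2S$.

We must have $p(T)\le S$, since otherwise the term $t=T$ would exceed $S$. For $\theta\ge1/2$, this already gives $\mathcal E_\theta(W)\le3S$.

For $\theta<1/2$, write $\beta=\beta(\theta)=\rho/(2(1-\rho))$. For $16\le t\le T$, either $p(t)\le S$, or

$$p(t)^{1-\rho}\le S\,(td/n)^{-\rho/2}\le S^{1-\rho}(T/t)^{\rho/2}.$$

In both cases $p(t)\le S(T/t)^\beta$. This extends to $0<t<16$, where $p(t)=p(16)$. Therefore

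$$
\mathbb E\min(1,W/T)^\beta=\int_0^1p(Tz^{1/\beta})\,dz\le\int_0^1\min(1,S/z)\,dz\le S(1+\log n).\qquad\square
$$

## 6 Rényi Coverage and Other Budgets

Let $\mathfrak R_k(\alpha,C)$ be the minimax regret when the comparator is required to satisfy $d_\alpha(h\|h_{avg})\le C$. Throughout this section, $C\ge32$ and $N=n/(Cd)\ge1$.

**Corollary 6.1.** *Assume (6), and let $1<\alpha\le\infty$. Up to the factor $\Gamma$ and a constant depending on $\alpha$, the regret $\mathfrak R_k(\alpha,C)$ equals $N^{-r}$, where*

$$r=\min\Big\{\frac{\theta}{2(1-\theta)},\ \frac{\alpha-1}{2\alpha-1}\Big\}.$$

*For $\alpha=\infty$, the second entry is read as $1/2$.*

*Proof.* For the upper bound, let $a=\min(\beta(\theta),\alpha-1)$. If $a$ is finite, then $r=a/(2a+1)$ and $\Delta_\theta(h;T)\le(C/T)^a$. Use (7) with $T=CN^{1/(2a+1)}$. If $a$ is infinite, use $T=2C$.

For the lower bound, the choice $W\equiv C$ gives $S\ge N^{-\rho/2}$ in (8). For finite $\alpha$, now let $a=\alpha-1$, and let $W$ equal

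$$t=CN^{1/(2a+1)}\quad\text{with probability}\quad p=(1-2^{-a})N^{-a/(2a+1)},$$

and $16$ otherwise. Then $\mathbb EW^a\le16^a+(1-2^{-a})C^a\le C^a$. Since $\sqrt{td/n}\ge p$, we have $S\ge p$. The larger of the two lower bounds has exponent $r$. $\square$

For comparison, when $k=J$, logarithmic smoothing [16] applies to the balanced weights. Put $X=w_h(1-\delta)$ for each record, and let $\tilde R(h)=1-\frac Tn\sum\log(1+X/T)$. Apply Markov's inequality to $\prod(1+X/T)^{\pm1}$, using $(1+z)^{-1}\le1-z+z^2$. With probability at least $1-2e^{-\iota}$,

$$-T\iota/n\le\tilde R(h)-R(h)\le d_2(h\|h_{avg})/T+T\iota/n .$$

A union bound and the choice $T=\sqrt{Cn/\iota}$ give the last column of the table in Section 1.

Lemma 5.1 also applies outside assumption (6).

**Theorem 6.2.** *For all $J\ge2$ and $1\le k<J$:*

*(a)* $\ \mathfrak R_k(\infty,C)\ge2^{-J}/(16J^3)$;

*(b)* $\ \mathfrak R_1(\infty,C)\ge1/128$;

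*(c)* $\ \mathfrak R_k(2,C)\ge\dfrac1{16}\Big(\dfrac{1-k/J}{2N}\Big)^{1/3}$.

*Proof.* For (a) and (b), use Lemma 5.1 with $W\equiv t=16$ and $p=1$.

(a) Let $\gamma=2^{-J}/(2J^3)$ and $\nu_m\chi(m)=\gamma(-1)^{m+1}\binom Jm$. Then $|\chi|\le1$ and $\mathbb E\chi=\gamma$. Each nonempty set $A_0$ contributes $\gamma(-1)^{|A_0|+1}$ to this mean. Among sets containing $1$, adding or removing the element $J$ reverses the sign and preserves $A_0\cap[k]$. Hence $I(\chi)=0$.

(b) Let $\nu_1\chi(1)=1/8$, $\nu_2\chi(2)=-1/16$, and $\chi=0$ elsewhere. Then $\mathbb E\chi=1/16$ and $\mathbb E[\chi\mathbf 1\{1\in A\}]=0$. Hence $I(\chi)=0$ for $k=1$.

(c) Let $z=((1-k/J)/(2N))^{1/3}$. Let $W$ equal $t=C/z$ with probability $p=z/2$, and $16$ otherwise, so that $\mathbb EW\le C$. The condition of Lemma 5.1 becomes $I(\chi)\le2$, which holds for $\chi\equiv1$. $\square$

Part (a) shows that a condition on $J$ in Theorem 5.3 cannot be dropped. If $J=o(\log n)$ and $k<J$, no polynomial rate is possible. Part (b) shows that a standard log, with one propensity per record, does not support uniformly consistent learning under pooled coverage, however large the log is.

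## 7 Conclusion

We determined, up to logarithmic factors, the regret of off-policy learning from many loggers when each record carries a fixed fraction of their propensities. The governing measure of coverage is a truncated Rényi moment relative to the average logger, with an order set by that fraction. Half of the propensities recover the balanced rate for bounded weights. Under the second-order divergence, two fifths give the best rate available to any fixed fraction below one.

The results are worst-case statements. The lower bound uses unstructured loggers and large input and output spaces, and a correct model of the loggers could reduce the number of propensities needed. We have not optimized the constants or the logarithmic factors. The exact exponent when $J$ is proportional to $\log n$ remains open.

## Appendix A: Proof of Lemma 5.2

The constant function $\chi=e^{-\Lambda}/2$ satisfies $I(\chi)\le e^{-2\Lambda}$. This proves the lemma for $\theta\ge1/2$, so assume $\theta<1/2$. Put

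$$r=1-\varepsilon,\qquad\theta'=r\theta+\varepsilon,\qquad\rho'=\frac{\theta'}{1-\theta'},\qquad D=\Big\lceil\frac{2\log n}{\varepsilon}\Big\rceil .$$

Then $1-\theta'=r(1-\theta)$. By (6), we have $\rho'\le\rho+4\varepsilon$ and

$$4/\varepsilon\le D\le\min\{3\log^2n,\ J/2\}.$$

It is thus enough to find $\chi$ with $I(\chi)\le e^{-2\Lambda}$ and $\mathbb E\chi\ge e^{-\rho'\Lambda}/(cD^4)$.

**Step 1: a polynomial that is small on a disc.** Following the analytic method of [13], consider

$$\Psi(z)=\exp\Big(-\rho'\Lambda\,\frac{1+z}{1-z}\Big)=\sum_{m\ge0}c_mz^m .$$

This function is bounded by one on the open unit disc, so its coefficients, which are real, satisfy $|c_m|\le1$. On the disc $|z-(1-\theta')|<\theta'$, we have $\operatorname{Re}\frac{1+z}{1-z}>1/\rho'$, and hence $|\Psi(z)|\le e^{-\Lambda}$.

Let $\Phi(z)=\sum_{m=0}^Dc_m(rz)^m$. If $|z-(1-\theta)|\le\theta+\varepsilon/2$, then

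$$|rz-(1-\theta')|<\theta',\qquad|rz|\le1-\varepsilon/2 .$$

The terms omitted from $\Psi(rz)$ have total modulus at most $(2/\varepsilon)e^{-\varepsilon D/2}\le2/(\varepsilon n)$. Therefore, on this disc,

$$|\Phi(z)|\le(3/\varepsilon)e^{-\Lambda}\le De^{-\Lambda}.$$

Cauchy's estimate now gives

$$|\Phi'(z)|\le D^2e^{-\Lambda}\qquad\text{whenever }|z-(1-\theta)|\le\theta+\varepsilon/4.\tag{9}$$

If $e^{-\rho'\Lambda}\le2De^{-\Lambda}$, the constant function already has the required mean. Otherwise, $\Phi(0)-\Phi(1)\ge e^{-\rho'\Lambda}/2$. For a number $0<\gamma\le1/(2D^3)$ chosen below, define

$$\mu_m=-\gamma c_mr^m\,\mathbf 1\{m\le D\},\qquad\chi(m)=\mu_m/\nu_m\qquad(m\in[J]).$$

Then $|\chi|\le1$, and

$$\mathbb E\chi=\gamma\,(\Phi(0)-\Phi(1))\ge\gamma e^{-\rho'\Lambda}/2.\tag{10}$$

**Step 2: a formula for the information.** Given $1\in A$ and $|A|=m$, the probability that $A$ contains exactly $i$ of the elements $2,\dots,k$ is

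$$\pi_{m,i}=\binom{m-1}{i}\binom{J-m}{k-1-i}\Big/\binom{J-1}{k-1}.$$

Since $J\,\mathbb P(1\in A,|A|=m)=m\nu_m$, we have

$$I(\chi)=\sum_{i=0}^{k-1}\frac{a_i^2}{e_i},\qquad a_i=\sum_mm\mu_m\pi_{m,i},\qquad e_i=\sum_mm\nu_m\pi_{m,i}.$$

Note that $a_i=0$ for $i\ge D$.

Let $X_i$ be the $(i+1)$-th smallest element of a uniform $k$-subset of $[J]$. Then $\pi_{m,i}=(J/k)\,\mathbb P(X_i=m)$, and

$$\mathbb EX_i=(i+1)\frac{J+1}{k+1}\le(i+1)\frac Jk .$$

For $i<\min(D,k)$, Jensen's inequality and $k/J\ge\theta$ give

$$e_i\ge\frac J{2k}\,\mathbb EX_i^{-2}\ge\frac{k}{2J(i+1)^2}\ge\frac{\theta_0}{2D^2}.\tag{11}$$

**Step 3: the numerators.** Write $Z=1-\theta+\theta z$ and $Y=1-\theta+\theta y$, and let

$$F(z,y)=\sum_mm\mu_mZ^{m-1}Y^{J-m}.$$

By the binomial theorem, the coefficient of $z^iy^{k-1-i}$ in $F$ is $\varpi a_i$, where

$$\varpi=\binom{J-1}{k-1}\theta^{k-1}(1-\theta)^{J-k}.$$

This is the probability that a binomial variable equals its mean, so Stirling's formula gives $\varpi\ge1/(c\sqrt J)$.

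Let $|z|=|y|=1$, and let $\phi$ be the argument of $y$. Then $|Z|\le1$. Since $\theta<1/2$,

$$|Y|^2=1-4\theta(1-\theta)\sin^2(\phi/2)\le1-|1-Y|^2.\tag{12}$$

We claim that

$$|F(z,y)|\le\gamma D^2e^{-\Lambda}|Y|^{J/4}.\tag{13}$$

If $|1-Y|\le\varepsilon/8$, then $|Z/Y-Z|\le\varepsilon/4$. Since $F=-\gamma Y^{J-1}\Phi'(Z/Y)$, the claim follows from (9).

If $|1-Y|>\varepsilon/8$, then (12) and (6) give $|Y|^{J/4}\le e^{-J\varepsilon^2/512}\le1/n\le e^{-\Lambda}$. The claim follows because $D\le J/2$ implies $|F|\le\gamma D^2|Y|^{J/2}$.

By (12), we have $|Y|^{J/4}\le\exp(-J\theta(1-\theta)\sin^2(\phi/2)/2)$, whose average over $\phi$ is at most $c/\sqrt J$. Every coefficient of $F$ is bounded by the average of $|F|$ over $|z|=|y|=1$. Thus (13) and the bound on $\varpi$ yield

$$|a_i|\le c\,\gamma D^2e^{-\Lambda}.$$

Together with (11), this gives $I(\chi)\le c\gamma^2D^7e^{-2\Lambda}$. Choose $\gamma=1/(c'D^4)$, with $c'\ge2$ large enough in terms of $\theta_0$. Then $I(\chi)\le e^{-2\Lambda}$, and (10) gives the required mean. $\square$
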